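\documentclass[11pt,oneside]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem*{conjecture*}{Conjecture}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A real-variable proof of the Bar-Lev--Bshouty--Enis conjecture on variance functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $a_0>0$, $\Im(u_1)>0$ and $n\ge1$. Bar-Lev, Bshouty and Enis conjectured, and Chen
proved, that $a_0u(u-u_1)^n(u-\bar u_1)^n$ is the variance function of a natural
exponential family with mean domain $(0,\infty)$ exactly when $\Re(u_1)\le0$. Chen's proof
combines a contour integral with a complex-analytic criterion of those three authors. We
give a short, self-contained proof that needs neither. If $\Re(u_1)>0$, the generating
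function of the family would be a power series whose derivative blows up inside its
interval of convergence.
\end{abstract}

\section{Introduction}\label{Sec:Intro}

A natural exponential family (NEF) is the set of exponential tilts of a single measure.
Take a positive Radon measure $\beta$ on $\R$ whose support has at least two points, put
$g(\theta)=\int e^{\theta x}\beta(dx)$, and assume that the interval on which $g$ is finite
has non-empty interior $\Theta$. The NEF with basis $\beta$ consists of the distributions
\[
F_\theta(dx)=g(\theta)^{-1}e^{\theta x}\beta(dx),\qquad\theta\in\Theta .
\]
Each measure $e^{ax+b}\beta(dx)$ with $a,b\in\R$ is a basis of the same family. The mean of
$F_\theta$ is $\mu(\theta)=g'(\theta)/g(\theta)$ and its variance is $\mu'(\theta)>0$. Hence
\begin{equation}\label{eq:ode}
\mu'(\theta)=v(\mu(\theta)),\qquad\theta\in\Theta,
\end{equation}
for a unique function $v$ on the mean domain $U=\mu(\Theta)$. One calls $(v,U)$ the variance
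function (VF) of the family.

Write $\R^+=(0,\infty)$. In studying which polynomials are VFs, \citet{BBE92} were led to
the following statement.

\begin{conjecture*}
Let $n\ge1$ be an integer, $a_0>0$, $\Im(u_1)>0$ and
\begin{equation}\label{eq:vf}
v(u)=a_0u(u-u_1)^n(u-\bar u_1)^n .
\end{equation}
Then $(v,\R^+)$ is a VF if and only if $\Re(u_1)\le0$.
\end{conjecture*}

Sufficiency follows from the work of \citet{B87} and \citet{LM90} on polynomials with
non-negative coefficients, so the point at issue is necessity. Theorem~1 of \citet{BBE92},
obtained by complex analysis, restricts the position of
$\tau=-2\pi i\operatorname{Res}(1/v,u_1)$ when $v$ is a VF. Its authors settled the cases
$n\le3$ by evaluating $\tau$. \citet[Theorem~1]{C15} settled all $n$: he used an indented
contour to find $\Im(\tau)$ and the sign of $\Re(\tau)$, and then applied the same
criterion. We know of no other proof for general $n$.

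This note proves necessity directly from \eqref{eq:ode}, using only functions of a real
variable. The criterion, the residue and the contour are replaced by the fact that a power
series which converges on $(0,R)$ also converges on $(-R,0)$. Besides calculus, we use the
inverse function and identity theorems for real analytic functions, and the uniqueness
theorem for Laplace transforms: two positive measures on $\R$ are equal if their transforms
are finite and agree on a non-empty open interval.

Several ingredients come from earlier work. The passage from a VF with a simple zero at $0$
to a measure on the integers is that of \citet[Proposition~4.4]{LM90}, and we reprove the
part we need. Testing a candidate VF by continuing its mean function analytically is the
approach of \citet{BBE91,BBE92}. The integral in \eqref{eq:ratio} and the observation on
its sign are in \citet{C15}, where the integral arises as $-\Re(\tau)$. Our contribution is
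the short argument showing that this integral cannot be positive for a VF. That argument is
in Section~\ref{Sec:Nec}. For completeness, Section~\ref{Sec:Suf} derives the known
sufficiency from the same formulas.

\section{Proof of necessity}\label{Sec:Nec}

For $c>0$, the invertible change of scale $x\mapsto x/c$ turns a NEF with VF $v(u)$ on
$\R^+$ into one with VF $c^{-2}v(cu)$ on $\R^+$. This preserves the form \eqref{eq:vf},
with $u_1/c$ in place of $u_1$. Taking $c=v'(0)$, we may assume from now on that
\[
v(u)=uP(u),\qquad P(u)=a_0\bigl(u^2-2u\Re(u_1)+|u_1|^2\bigr)^n,\qquad P(0)=1 .
\]
The polynomial $P$ is positive on $\R$ and has degree at least $2$. Define
\[
w(u)=u\exp\int_0^u\Bigl(\frac1{P(t)}-1\Bigr)\frac{dt}{t},\qquad u\in\R .
\]
The integrand is a rational function without real poles, so $w$ is real analytic. We have
$w'(0)=1$, and $w'(u)=w(u)/v(u)>0$ for $u\ne0$. Since $(\log|w|)'=1/v$ is integrable near
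$\pm\infty$, the range of $w$ is an interval $(-r,R)$ with $0<r,R<\infty$, and
\begin{equation}\label{eq:ratio}
\log\frac Rr=\lim_{u\to\infty}\log\frac{w(u)}{-w(-u)}
=\int_0^\infty\Bigl(\frac1{P(t)}-\frac1{P(-t)}\Bigr)\frac{dt}{t}.
\end{equation}
Let $m:(-r,R)\to\R$ be the inverse of $w$, and put
\[
f(z)=\exp\int_0^{m(z)}\frac{dt}{P(t)},\qquad -r<z<R .
\]
Both $m$ and $f$ are real analytic. From $vw'=w$ and the chain rule we get
\begin{equation}\label{eq:mf}
zm'(z)=v(m(z)),\qquad zf'(z)=m(z)f(z).
\end{equation}

The plan is to show that, for a VF, the Taylor series of $f$ at $0$ converges on $(-R,R)$.
As $f'$ is unbounded near $-r$, this rules out $r<R$.

\begin{theorem}\label{Thm:Nec}
Let $v$ be as in \eqref{eq:vf}, with any $n\ge1$. If $(v,\R^+)$ is a VF, then
$\Re(u_1)\le0$.
\end{theorem}

\begin{proof}
Let $\beta$ be a basis of a NEF with VF $(v,\R^+)$. By \eqref{eq:ode}, the function
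$\log w(\mu(\theta))$ has derivative $1$, so it equals $\theta+a$ for some constant $a$.
Replacing $\beta(dx)$ by $e^{-ax}\beta(dx)$ makes $a=0$. Since $\mu(\Theta)=\R^+$, we then
have $\Theta=(-\infty,\log R)$ and $\mu(\theta)=m(e^\theta)$. By \eqref{eq:mf}, $g(\theta)$
and $f(e^\theta)$ have the same logarithmic derivative. After multiplying $\beta$ by a
positive constant, we obtain
\begin{equation}\label{eq:lt}
\int e^{\theta x}\beta(dx)=f(e^\theta),\qquad\theta<\log R .
\end{equation}

Let $\sum_{k\ge0}b_kz^k$ be the Taylor series of $f$ at $0$. For all sufficiently negative
$\theta$, the right side of \eqref{eq:lt} is the absolutely convergent sum
$\sum b_ke^{k\theta}$. Move any terms with $b_k<0$ to the left side and apply uniqueness of
Laplace transforms. This gives $\beta=\sum b_k\delta_k$, where $\delta_k$ is the unit mass
at $k$. The integral in \eqref{eq:lt} is finite for every $\theta<\log R$, so the power
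series $S(z)=\sum b_kz^k$ converges on $(0,R)$, and therefore on $(-R,R)$.

Suppose now that $\Re(u_1)>0$. Then $P(t)<P(-t)$ for $t>0$, so $r<R$ by \eqref{eq:ratio}.
Thus $S$ and $f$ are both real analytic on $(-r,R)$. They agree near $0$, hence on this
whole interval, and \eqref{eq:mf} becomes
\[
zS'(z)=m(z)\exp\int_0^{m(z)}\frac{dt}{P(t)},\qquad -r<z<R .
\]
Let $z\downarrow-r$. The left side has a finite limit, because $-r$ lies in $(-R,R)$. The
right side tends to $-\infty$, because $m(z)\to-\infty$ and $1/P$ is integrable on $\R$.
This is a contradiction.
\end{proof}

\section{Proof of sufficiency}\label{Sec:Suf}

We keep the normalization and the functions $m$ and $f$ of Section~\ref{Sec:Nec}. We also
use Pringsheim's theorem \citep[Theorem~IV.6]{FS09}: if a power series has non-negative
coefficients and radius of convergence $\rho\in(0,\infty)$, then its sum has no analytic
continuation to a neighbourhood of the point $\rho$.

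\begin{theorem}[\citealp{B87,LM90}]\label{Thm:Suf}
Let $v$ be as in \eqref{eq:vf}, with any $n\ge1$. If $\Re(u_1)\le0$, then $(v,\R^+)$ is a
VF.
\end{theorem}

\begin{proof}
Here $v(u)=u+\sum_{j\ge2}v_ju^j$ with all $v_j\ge0$. Near $0$, write
$m(z)=\sum_{k\ge1}m_kz^k$, where $m_1=1$. The first identity in \eqref{eq:mf} gives
\[
(k-1)m_k=\sum_{j\ge2}v_j
\sum_{\substack{k_1+\dots+k_j=k\\ k_1,\dots,k_j\ge1}}m_{k_1}\cdots m_{k_j},
\qquad k\ge2,
\]
so all $m_k\ge0$ by induction. The second identity gives $f(z)=\exp\sum_{k\ge1}m_kz^k/k$
near $0$. Hence the Taylor coefficients $b_k$ of $f$ are non-negative, and $b_0=b_1=1$.
Since $f$ is analytic at every point of $[0,R)$, Pringsheim's theorem and the identity
theorem show that $\sum b_kz^k$ converges to $f(z)$ on that interval.

The positive measure $\beta=\sum b_k\delta_k$ therefore satisfies \eqref{eq:lt}. By
\eqref{eq:mf}, its mean function on $(-\infty,\log R)$ is $\mu(\theta)=m(e^\theta)$, which
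solves \eqref{eq:ode} and has range $\R^+$. Finally, $\mu(\theta)\to\infty$ as
$\theta\uparrow\log R$, so $\Theta$ extends no further. Thus the NEF with basis $\beta$ has
VF $(v,\R^+)$.
\end{proof}

\end{document}
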